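# The Price of a Correlated Random Population in One-Round Shuffle Private Summation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the shuffle model with a random population, each user chooses its noise before learning who else participates. Existing protocols calibrate the noise to the distribution of the population size. We ask what error is achievable when the participating *set* has an arbitrary known distribution. We study binary summation by one-round protocols with independent coins, where the server sees who participated. The answer is governed by the value $\kappa$ of a semidefinite program whose constraints record the containments among possible populations. Under $\rho$-concentrated differential privacy with negligible statistical slack, the optimal mean squared error is $(1-o(1))\kappa/(2\rho)$. This holds uniformly over all distributions as $\rho\to0$, provided the protected populations are much larger than $1/\rho$. The matching protocol has communication nearly linear in the number of possible populations. Among $n$ potential users, it can beat every choice of fixed noise shares by a factor $\Omega(n)$. We also construct distributions where each population can be served with error $O(\log^3 n)$ by a protocol tailored to it, yet every protocol has expected error $\Omega(n/\log^3 n)$, at fixed small $\rho$. For $(\epsilon,\delta)$-privacy with $\epsilon\le1/8$ and populations of at least $\epsilon^{-2}$ users, versions of $\kappa$ that discount rare populations give upper and lower bounds whose prefactors differ by $O(\log(1/\delta))$. The logarithm cannot be removed in general.**

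***Index Terms*—Data aggregation, differential privacy, random population, semidefinite programming, shuffle privacy.**

## I. Introduction

The shuffle model of differential privacy (DP) [2], [3] anonymizes messages before they reach the server. With several messages per user, it computes sums about as accurately as a trusted curator [4]. Each user contributes a small share of the noise, and the size of that share depends on how many users take part.

Wang et al. [1] pointed out that in mobile networks this number is not known in advance. They model the participants as a random subset $M$ of the potential users, and they note that participation decisions are often correlated. For example, all devices behind one base station may disappear together. Their protocols and bounds, however, use only the distribution of the size $N=|M|$. This leaves a basic question: *given the distribution of $M$, what is the least error of any shuffle protocol?* Two answers suggest themselves.

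a) *Best Fixed Shares:* Give user $i$ a noise share of variance $w_i$, require enough total noise in each population, and optimize the $w_i$. This gives an upper bound.

b) *Best Error for Each Population:* For each population, find the least error it can have while the populations inside it remain private, and take the average. This gives a lower bound.

We show that each answer can be wrong by a factor nearly linear in the number $n$ of potential users. The correct answer comes from assigning a vector $r_S$ to every possible population $S$. The vector must be supported on the users of $S$, and $r_{S'}-r_S$ must be orthogonal to $r_S$ whenever $S\subseteq S'$. The *price* $\kappa$ is the minimum of $\mathbb E\|r_M\|^2$ subject to $\|r_S\|\ge1$. Our results are the following.

I. The Bayes errors of any one-round protocol are the squared norms of such vectors (Theorem 1). Conversely, every such family of vectors is realized, to any precision, by a protocol that behaves like the Gaussian mechanism on each population (Theorem 2).

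II. Suppose the server sees $M$ and protected populations have at least $s$ users. The optimal error under $\rho$-concentrated DP is then $\kappa/(2\rho)$, up to relative error $O(\rho+1/(\rho s))$ (Theorem 3).

III. We give corresponding bounds for the $(\epsilon,\delta)$ definition of [1], which averages over $M$ (Theorem 4). When users arrive in sufficiently large cohorts, the lower bound holds even if $M$ is hidden. A logarithmic loss is unavoidable in general (Theorem 5).

IV. Fixed shares attain $\kappa$ for exchangeable participation. In general they do not, and two distributions with the same law of $N$ can have prices $1$ and $\Omega(n)$ (Section VII-A).

V. The price can be $\Omega(n/\log^3n)$ although each population separately has price $O(\log^3n)$ (Theorem 6).

Section II discusses earlier work, and Section III gives definitions. Section IV develops the lower bounds, and Section V presents the protocol. Section VI combines them. Section VII evaluates the price, and Section VIII concludes.

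## II. Related Works

### A. Distributed Privacy With Uncertain Participation

The multi-message protocols of [1] and robust shuffle protocols for summation [5] use equal noise shares. Protecting all populations of at least $s$ users in this way costs about $\mathbb E[N]/s$ times the central error. In the different setting of trust graphs, Ghazi et al. [6] choose unequal shares by a covering linear program. Their lower bound uses disjoint neighborhoods and does not match it in general. Answer a) is the analogue of their program.

Vithana et al. [7] optimize Gaussian noise that is correlated across users, for given dropout and collusion thresholds. Dordis [8] removes surplus noise by interaction after the dropouts are known. Neither resource is available here. Works on random check-ins [9] and observable batch sizes [10] study the amplification obtained from sampling. We are not aware of an earlier characterization of the optimal shuffle error for a general participation distribution.

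### B. Techniques

Several of our ingredients are known.

- Secure summation by shuffling is due to Ishai et al. [11].
- The covering bound in Proposition 1 is a relative of the variance inequalities of Efron and Stein [12] and Madiman and Barron [13].
- Erasing a sum with a uniform value is the standard additive encoding of OR; see [14].
- Gaussian noise with independent increments underlies gradual release [15].
- Our program resembles the dual adversary bound of quantum query complexity [16].
- The proof of Theorem 6 borrows from the pattern matrix method [17] and from the use of unsatisfiable parity constraints in monotone complexity [18].

## III. Preliminaries

Table I collects the main notation.

TABLE I: LIST OF NOTATIONS

| Notation | Description |
|---|---|
| $n$ | Number of potential users |
| $M$, $N$ | Participating set and its size |
| $\mathcal P$, $\mathcal F$ | Distribution of $M$ and its support |
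| $\mathcal G\subseteq\mathcal F$ | Populations on which privacy is promised |
| $x(S)$ | The sum $\sum_{i\in S}x_i$ |
| $T_S$ | Shuffled messages of the users in $S$ |

### A. Shuffle Protocols With Random Population

User $i\in[n]$ holds $x_i\in\{0,1\}$. The nonempty set $M\sim\mathcal P$ is independent of the data and of all coins. A *protocol* consists of an analyzer and randomizers $K_1,\dots,K_n$ with independent coins. Each randomizer outputs a finite multiset of messages. The randomizers may differ and may depend on $\mathcal P$, but not on $M$.

Let $T_S(x)$ be the multiset union of $K_i(x_i)$ over $i\in S$. The server's view is $(M,T_M(x))$, and the analyzer outputs $g_M(T_M(x))$. The error is

$$\mathrm{MSE}=\max_x\ \mathbb E\big[(g_M(T_M(x))-x(M))^2\big],$$

where the expectation is over $M$ and the coins.

*Security Assumptions:* As in [1], all parties are semi-honest and do not collude. In [1] the view is $T_M(x)$ alone; we call this the *hidden* variant. Any of our protocols becomes a protocol for that variant, with the same guarantees, if each user also sends its index. Lower bounds for the hidden variant are treated in Section VI-C.

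### B. Privacy Definitions

Write $\mathsf D_\epsilon(P\|Q)=\sup_{\mathcal E}\{P(\mathcal E)-e^\epsilon Q(\mathcal E)\}$.

*Definition 1 ($(\epsilon,\delta)$-DP with random population [1]).* For every user $i$ and all $x,x'$ differing only at $i$, the two views conditioned on $i\in M$ have $\mathsf D_\epsilon\le\delta$.

When $M$ is visible, this says $\mathbb E[\mathsf D_\epsilon(T_M(x)\|T_M(x'))\mid i\in M]\le\delta$.

A mechanism is $\rho$-zCDP [19] if its outputs on neighboring inputs have Rényi divergence at most $\alpha\rho$ for every order $\alpha>1$.

*Definition 2 (Concentrated privacy).* A protocol is $(\rho,\beta)$-private on $\mathcal G$ if for each $S\in\mathcal G$ there is a $\rho$-zCDP mechanism whose output is within total variation distance $\beta$ of $T_S(x)$ for every $x$.

The slack $\beta$ accounts for statistical security. The mechanism $x(S)+\mathcal N(0,\sigma^2)$ is $1/(2\sigma^2)$-zCDP [19]. For $\epsilon<1$ it is $(\epsilon,\delta)$-DP if $\sigma^2>2\ln(1.25/\delta)/\epsilon^2$ [20, Theorem A.1].

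### C. Secure Summation

*Lemma 1 ([11]; see also [4]).* For all $n,q,\sigma$ there is $t=O(\sigma+\log(nq))$ with the following property. Let at most $n$ users each split a value in $\mathbb Z_q$ into $t$ uniformly random additive shares. For any two inputs with the same sum, the multisets of all shares are within total variation distance $2^{-\sigma}$.

## IV. Noise Systems and Lower Bounds

### A. Problem Formulation

*Definition 3 (Noise system).* A noise system consists of real inner product spaces $H_1,\dots,H_n$ and vectors $r_S=(r_{S,1},\dots,r_{S,n})\in\bigoplus_iH_i$, for $S\in\mathcal F$, such that

$$r_{S,i}=0\quad\text{whenever } i\notin S,\tag{1}$$

$$\langle r_S,r_{S'}\rangle=\|r_S\|^2\quad\text{whenever } S\subseteq S'.\tag{2}$$

It is *feasible* for $\mathcal G$ if $\|r_S\|\ge1$ for all $S\in\mathcal G$. The price is

$$\kappa(\mathcal P,\mathcal G)=\min\{\mathbb E\|r_M\|^2:\ r\text{ is feasible for }\mathcal G\}.$$

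We write $\kappa(\mathcal P)$ for $\kappa(\mathcal P,\mathcal F)$.

This is a semidefinite program in the $n$ Gram matrices $(\langle r_{S,i},r_{S',i}\rangle)_{S,S'}$. Fixed shares are the special case $r_{S,i}=\sqrt{w_i}\,\mathbf 1[i\in S]$, so the program is feasible. Its sublevel sets are compact, so the minimum is attained.

### B. Every Protocol Induces a Noise System

Fix a protocol and let $X$ be uniform on $\{0,1\}^n$. Run all $n$ randomizers once, so that the variables $T_S=T_S(X)$ live on one probability space. Put

$$Z_i=(X_i,K_i(X_i)),\qquad R_S=X(S)-\mathbb E[X(S)\mid T_S],\qquad v(S)=\mathbb E R_S^2.$$

The $Z_i$ are independent, and $R_S$ is a function of $Z_S=(Z_i)_{i\in S}$. The conditional mean minimizes squared error, so

$$\mathrm{MSE}\ge\mathbb E\,v(M).\tag{3}$$

*Theorem 1.* For every protocol there is a noise system with $\|r_S\|^2=v(S)$ for all $S\in\mathcal F$.

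*Proof.* Take each $H_i$ to be the space of square-integrable random variables, and set

$$r_{S,i}=\mathbb E[R_S\mid Z_1,\dots,Z_i]-\mathbb E[R_S\mid Z_1,\dots,Z_{i-1}].$$

Independence gives (1). Martingale differences with different indices are orthogonal, and $\mathbb ER_S=0$. Hence $\langle r_S,r_{S'}\rangle=\mathbb E[R_SR_{S'}]$.

Let $S\subseteq S'$. The multiset $T_{S'}$ is the union of $T_S$ and $T_{S'\setminus S}$, and $Z_{S'\setminus S}$ is independent of $Z_S$. Therefore

$$\mathbb E[R_{S'}\mid Z_S]=X(S)-f(T_S)\tag{4}$$

for some bounded function $f$. The right side differs from $R_S$ by a function of $T_S$, and $R_S$ is orthogonal to every such function. So $\mathbb E[R_SR_{S'}]=\mathbb ER_S^2$, which is (2). □

### C. Lower Bounds for a Single Population

It remains to show that privacy forces $v(S)$ to be large. In this subsection $s=|S|$ and $B=X(S)$. The first bound is a Bayesian Cramér–Rao inequality of Bobrovsky–Zakai type [21].

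*Lemma 2.* If the protocol is $(\rho,\beta)$-private on $\{S\}$, then

$$v(S)\ge\frac1{4/s+(1+1/s)(e^{2\rho}-1)}-\beta s^2.$$

*Proof.* Consider an estimator $g$ with values in $[0,s]$. Replacing $T_S$ by the output $T$ of the $\rho$-zCDP mechanism changes its mean squared error by at most $\beta s^2$.

Let $Q_k$ be the law of $T$ given $B=k$. Uniform strings of weights $k$ and $k+1$ can be coupled as neighbors. The Rényi bound of order 2 and joint convexity then give $\chi^2(Q_{k+1}\|Q_k)\le e^{2\rho}-1$. Define

$$\psi=B-(s-B)\frac{dQ_{B+1}}{dQ_B}(T),$$

where the second term is zero if $B=s$. Since $(s-k)\Pr[B=k]=(k+1)\Pr[B=k+1]$, every bounded $F$ satisfies

$$\mathbb E[F(B,T)\psi]=\mathbb E\big[B\,(F(B,T)-F(B-1,T))\big].$$

In particular, $\mathbb E[(B-g(T))\psi]=s/2$. Conditioning on $B$ gives

$$\mathbb E\psi^2\le\mathbb E(2B-s)^2+(e^{2\rho}-1)\,\mathbb E(s-B)^2=s+(e^{2\rho}-1)\frac{s^2+s}4.$$

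The Cauchy–Schwarz inequality completes the proof. □

For approximate DP, let $d_S$ be the average of $\mathsf D_\epsilon(T_S(x^{i\to0})\|T_S(x^{i\to1}))$ over uniform $i\in S$ and uniform $x$. Here $x^{i\to a}$ is $x$ with coordinate $i$ set to $a$. Put $\gamma_S=d_S+2/\sqrt s$.

*Lemma 3.* Let $0<\epsilon\le1/8$. For every event $\mathcal E$,

$$\Pr[(B+1,T_S)\in\mathcal E]\le e^\epsilon\Pr[(B,T_S)\in\mathcal E]+\gamma_S.\tag{5}$$

If $d_S\le\epsilon$ and $s\ge\epsilon^{-2}$, then $v(S)\ge1/(256\epsilon^2)$.

*Proof.* Let $I$ be uniform in $S$. The value of $B+1$ when $X_I=0$ and the value of $B$ when $X_I=1$ are both $X(S\setminus\{I\})+1$. Conditioning on $I$ and the other bits therefore gives

$$\Pr[(B+1,T_S)\in\mathcal E\mid X_I=0]\le e^\epsilon\Pr[(B,T_S)\in\mathcal E\mid X_I=1]+d_S.$$

Conditioning on $X_I$ multiplies the law of $(B,T_S)$ by the density $2B/s$ or $2-2B/s$. This moves the law by $\frac12\mathbb E|2B/s-1|\le1/(2\sqrt s)$ in total variation, and (5) follows.

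Apply (5) to the event $R_S>a+1$. For every real $a$ we get

$$\Pr[a<R_S\le a+1]\le1-e^{-\epsilon}+\gamma_S\le4\epsilon.$$

Add to $R_S$ an independent uniform variable on $[-\frac12,\frac12]$. The sum has density at most $4\epsilon$, so its second moment is at least $1/(192\epsilon^2)$. Thus $v(S)\ge1/(192\epsilon^2)-1/12\ge1/(256\epsilon^2)$. □

## V. A Multi-Message Protocol for Any Noise System

The protocol runs one secure sum, called a *channel*, for each $C\in\mathcal F$. Members of $C$ submit noisy data to channel $C$. Every other user submits a uniform value, so the channel is erased if any such user participates.

When $M=S$, the server can therefore read only the channels $C\supseteq S$. Condition (2) ensures that these reveal nothing beyond channel $S$.

Given a noise system and $\beta\in(0,1)$, set

$$\eta=\frac\beta{2n},\qquad h=\frac{\beta^2}{4n^2|\mathcal F|},\qquad q=\lceil4n/h\rceil.$$

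Take $t$ from Lemma 1 with $\sigma=\lceil\log_2(2|\mathcal F|/\beta)\rceil$. Write $\lfloor a\rceil=\lfloor a+1/2\rfloor$.

**Algorithm 1:** Randomizer of user $i$.

1. Draw a centered Gaussian vector $(\xi_{i,C})_{C\in\mathcal F}$ with covariances $\langle r_{C,i},r_{C',i}\rangle$.
2. For each $C\ni i$, draw an independent $\zeta_{i,C}\sim\mathcal N(0,\eta^2)$ and set $y_{i,C}=\lfloor(x_i+\xi_{i,C}+\zeta_{i,C})/h\rceil\bmod q$.
3. For each $C\not\ni i$, draw $y_{i,C}$ independently and uniformly from $\mathbb Z_q$.
4. Split each $y_{i,C}$ into $t$ random additive shares, and send them with label $C$.

**Algorithm 2:** Analyzer when $M=S$.

1. Add the shares labeled $S$ modulo $q$, and take the representative in $(-q/2,q/2]$.
2. Multiply by $h$, clip to $[0,n]$, and output the result.

*Theorem 2.* For all $S\in\mathcal F$ and $x\in[0,1]^n$:

a) the mean squared error given $M=S$ is at most $\|r_S\|^2+\beta$;

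b) $T_S(x)$ is within total variation distance $\beta$ of a post-processing of $x(S)+\mathcal N(0,\|r_S\|^2)$, where the post-processing does not depend on $x$.

Each user sends $O(|\mathcal F|\ell)$ messages of $O(\ell)$ bits, where $\ell=\log(2n|\mathcal F|/\beta)$.

*Proof.* The communication bound follows from Lemma 1. For $C\supseteq S$ put

$$\Xi_C=\sum_{i\in S}\xi_{i,C},\qquad W_C=x(S)+\Xi_C+\sum_{i\in S}\zeta_{i,C}.$$

Let $A_C$ be the sum of the rounded values in channel $C$ before reduction modulo $q$.

*Accuracy.* If $A_S\in(-q/2,q/2]$, the error is at most $|hA_S-x(S)|$. Otherwise $|hA_S-x(S)|\ge n$, and clipping gives the same bound. The error is therefore at most $\min\{n,\ |W_S-x(S)|+nh/2\}$. Its mean square is at most

$$\mathbb E(W_S-x(S))^2+n^2h\le\|r_S\|^2+n\eta^2+n^2h\le\|r_S\|^2+\beta.$$

*Privacy.* By Lemma 1, $T_S(x)$ can be simulated from the channel sums up to distance $\beta/2$. The sums of the channels $C\not\supseteq S$ are uniform, mutually independent, and independent of the other sums. It remains to simulate $(A_C)_{C\supseteq S}$.

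Fix $i_0\in S$, and condition on all noise except the variables $\zeta_{i_0,C}$. The $W_C$ are then independent Gaussians of variance $\eta^2$, and $A_C=\lfloor(W_C+a_C)/h\rceil$ for constants $|a_C|\le nh/2$. Shifting such a Gaussian by $a$ moves it by at most $|a|/\eta$ in total variation. So $(A_C)$ is within $|\mathcal F|nh/\eta=\beta/2$ of $(\lfloor W_C/h\rceil)$.

Finally, (1) and (2) give

$$\mathrm{Cov}(\Xi_C,\Xi_S)=\sum_{i\in S}\langle r_{C,i},r_{S,i}\rangle=\langle r_C,r_S\rangle=\|r_S\|^2=\mathrm{Var}(\Xi_S).$$

By joint Gaussianity, $(\Xi_C-\Xi_S)_{C\supseteq S}$ is independent of $\Xi_S$. Hence $(W_C)_{C\supseteq S}$ is obtained from $x(S)+\Xi_S$ by adding independent noise whose law does not depend on $x$. □

## VI. The Optimal Error

### A. Concentrated Privacy

*Theorem 3.* Let $\mathcal P$ be any distribution, and suppose every member of $\mathcal G\subseteq\mathcal F$ has at least $s$ users. For $\rho,\beta>0$, let $\mathrm{OPT}$ be the infimum of the MSE over protocols that are $(\rho,\beta)$-private on $\mathcal G$. Then

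$$\left(\frac1{4/s+(1+1/s)(e^{2\rho}-1)}-\beta n^2\right)\kappa(\mathcal P,\mathcal G)\ \le\ \mathrm{OPT}\ \le\ \frac{\kappa(\mathcal P,\mathcal G)}{2\rho}.$$

In particular, for $\rho\le1$ and $\beta\le n^{-2}$,

$$\mathrm{OPT}=\Big(1-O\big(\rho+\tfrac1{\rho s}\big)\Big)\frac{\kappa(\mathcal P,\mathcal G)}{2\rho},$$

with an absolute implied constant.

*Proof.* Let $V$ be the factor in parentheses in the lower bound. We may assume $V>0$. By Lemma 2, the system of Theorem 1 divided by $\sqrt V$ is feasible for $\mathcal G$. Now apply (3).

For the upper bound, apply Theorem 2 to an optimal system multiplied by $(2\rho)^{-1/2}$, with arbitrarily small slack. □

### B. Approximate Privacy

Definition 1 allows privacy to fail on rare populations. Rarity is measured from a participant's viewpoint, so we use the size-biased distribution $\hat{\mathcal P}(S)=|S|\,\mathcal P(S)/\mathbb E[N]$. Define

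$$\kappa_\theta(\mathcal P)=\min\{\kappa(\mathcal P,\mathcal G):\ \hat{\mathcal P}(\mathcal G)\ge1-\theta\}.$$

We always have $\kappa_\theta(\mathcal P)\le\kappa(\mathcal P)$, with equality if $\theta<\min_{S\in\mathcal F}\hat{\mathcal P}(S)$.

*Theorem 4.* Let $0<\epsilon\le1/8$ and $0<\delta<1$, and suppose $\hat{\mathcal P}\{S:|S|<\epsilon^{-2}\}\le\delta/\epsilon$. The infimum $\mathrm{OPT}_{\epsilon,\delta}$ of the MSE over $(\epsilon,\delta)$-DP protocols with visible $M$ satisfies

$$\frac{\kappa_{2\delta/\epsilon}(\mathcal P)}{256\epsilon^2}\ \le\ \mathrm{OPT}_{\epsilon,\delta}\ \le\ \frac{4\ln(4/\delta)}{\epsilon^2}\,\kappa_{\delta/(3n^2)}(\mathcal P)+2.$$

*Proof.* Multiply the constraint of user $i$ by $\Pr[i\in M]$, average over $x$, and sum over $i$. This gives $\sum_S\hat{\mathcal P}(S)d_S\le\delta$. By Markov's inequality, the populations with $d_S\le\epsilon$ and $|S|\ge\epsilon^{-2}$ have $\hat{\mathcal P}$-mass at least $1-2\delta/\epsilon$. Lemma 3, Theorem 1 and (3) give the lower bound.

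For the upper bound, let $\mathcal G$ attain $\kappa_\theta$ with $\theta=\delta/(3n^2)$. Run the protocol of Theorem 2 with an optimal system for $\mathcal G$ multiplied by $\sqrt{2\ln(4/\delta)}/\epsilon$, and with $(1+e^\epsilon)\beta\le\delta/3$.

Call user $i$ *exposed* if $\Pr[M\notin\mathcal G\mid i\in M]>\delta/3$. Exposed users replace their input by $0$, so they have perfect privacy. For every other user, the Gaussian mechanism, the slack, and the event $M\notin\mathcal G$ each contribute at most $\delta/3$.

The number $J$ of exposed participants satisfies

$$\mathbb EJ\le\frac3\delta\,\mathbb E\big[N\,\mathbf 1[M\notin\mathcal G]\big]\le\frac{3\theta n}\delta=\frac1n.$$

Hence $\mathbb EJ^2\le1$. The replacements change the sum by at most $J$. Use $(a+b)^2\le2a^2+2b^2$ and let $\beta\to0$. □

### C. Hidden Populations

Let $\mathcal P^{(b)}$ be obtained from $\mathcal P$ by replacing each user with a *cohort* of $b$ users who participate together. This changes neither $\kappa$ nor $\kappa_\theta$. Indeed, one can merge the spaces of a cohort, or conversely give a whole component to one of its members.

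The next lemma shows that an accurate protocol cannot hide large cohorts.

*Lemma 4.* Fix $\mathcal P$, $\epsilon$, $\delta>0$ and a constant $A$. For all sufficiently large $b$, every protocol for $\mathcal P^{(b)}$ that is $(\epsilon,\delta)$-DP in the hidden variant and has $\mathrm{MSE}\le A$ satisfies $\sum_S\hat{\mathcal P}(S)d_S\le2\delta$.

*Proof.* Let $g$ be the analyzer, which now sees only the messages $T$. Fix a user $i$ and the other inputs. Let $\tilde M$ be a population $S\ni i$ minimizing $|g(T)-x(S\setminus\{i\})|$, and put $p_i(x)=\Pr[\tilde M\ne M\mid i\in M]$.

The pair $(\tilde M,T)$ is a post-processing of $T$ that does not use $x_i$. Hence

$$\mathbb E\big[\mathsf D_\epsilon(T_M(x^{i\to0})\|T_M(x^{i\to1}))\mid i\in M\big]\le\delta+p_i(x^{i\to0})+e^\epsilon p_i(x^{i\to1}).$$

If $\tilde M\ne M$, then either $|g(T)-x(M)|>b^{1/4}$, or two distinct populations satisfy $|x(S)-x(S')|\le2b^{1/4}+2$. The first event has conditional probability $O(b^{-1/2})$ by Markov's inequality. For uniform $x$ the second has probability $O(b^{-1/4})$, since $x(S)-x(S')$ is a shifted binomial with at least $b$ trials.

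Thus the average of $p_i(x)$ tends to zero, uniformly over users and protocols. Sum over $i$ as in Theorem 4. □

Consequently, for fixed $\mathcal P$, $\epsilon\le1/8$ and $\delta$, and all large $b$, the lower bound of Theorem 4 holds for $\mathcal P^{(b)}$ in the hidden variant. To see this, take $A$ to be that bound and note that all populations eventually have at least $\epsilon^{-2}$ users.

### D. Necessity of the Logarithm

When fixed shares attain $\kappa$, negative binomial shares give error $O(\kappa/\epsilon^2)$ with no logarithm [4], [6]. No such improvement exists in general. For $\delta\le\epsilon^2$, the next theorem matches the order of the upper bound in Theorem 4.

*Theorem 5.* There is an absolute constant $c_0>0$ such that, for $\epsilon\le1/8$ and $0<\delta\le c_0\epsilon$, some distribution $\mathcal P$ has the following property. For all large $b$, every $(\epsilon,\delta)$-DP protocol for $\mathcal P^{(b)}$, hidden or visible, has

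$$\mathrm{MSE}\ge c_0\,\kappa(\mathcal P)\ln(\epsilon/\delta)/\epsilon^2.$$

*Proof.* Let $k=\lfloor\frac13\ln(\epsilon/\delta)\rfloor$, which is large when $c_0$ is small, and let $L=\lceil ke^k\rceil$. The cohorts form the array $[k]\times[L]$. The populations are

$$S_c=\{(j,c_j):j\in[k]\}\ \ (c\in[L]^k),\qquad M_{j,a}=\{(j,a)\}\cup\big(([k]\setminus\{j\})\times[L]\big).$$

Each of the two types has probability $1/2$, spread uniformly. The only proper containments are $S_c\subset M_{j,c_j}$. So $r_{S_c}=k^{-1/2}\mathbf 1_{S_c}$ and $r_{M_{j,a}}=\sqrt k\,\mathbf 1_{\{(j,a)\}}$ form a feasible system, and $\kappa\le k$.

It suffices to prove $\mathrm{MSE}=\Omega(k^2/\epsilon^2)$ in the hidden variant. We may assume $\mathrm{MSE}\le k^2/\epsilon^2$, so that Lemma 4 applies. Put $V=2\,\mathrm{MSE}+1$. For each $c$ define

$$U_j=\mathbb E[R_{M_{j,c_j}}\mid Z_{S_c}],\qquad U_j'=\mathbb E[R_{M_{j,c_j}}\mid Z_{(j,c_j)}].$$

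On average over uniform $c$,

$$\sum_j\mathbb E(U_j')^2\le kV,\qquad\sum_j\mathbb E(U_j-U_j')^2\le\frac{kV}L,\qquad d_{S_c}\le2(L+1)\delta.$$

The first bound follows from (3). For the second, use the Efron–Stein decomposition [12] of $R_{M_{j,a}}$ into orthogonal components indexed by sets of cohorts. A component contributing to $U_j-U_j'$ involves a cohort outside row $j$, and that cohort lies in $S_c$ with probability $1/L$. The third bound follows from Lemma 4, because the sets $S_c$ have total $\hat{\mathcal P}$-mass at least $1/(L+1)$.

By Markov's inequality, we can fix $c$ for which all three bounds hold up to a factor 4. Let $\Delta=16\sqrt V$. The $U_j'$ are independent, and $\sum_j\Pr[|U_j'|>\Delta]\le k/64$. By Chernoff's bound, at least half of them exceed $\Delta$ in absolute value with probability at most $(e/32)^{k/2}\le e^{-k}$. Also,

$$\Pr\big[\max_j|U_j-U_j'|>\Delta\big]\le k/(64L)\le e^{-k}.$$

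By (4), $U_j=B-f_j(T)$, where $B=X(S_c)$ and $T=T_{S_c}$. Let $\mathcal E$ be the set of pairs $(B,T)$ for which $|B-f_j(T)|>2\Delta$ for at least half of the $j$. We have shown that $\Pr[(B,T)\in\mathcal E]\le2e^{-k}$.

Let $u=\lfloor4\Delta\rfloor+1$. If $(B,T)\notin\mathcal E$, then $(B+u,T)\in\mathcal E$. Applying (5) $u$ times gives

$$1-2e^{-k}\le e^{u\epsilon}\big(2e^{-k}+\gamma_{S_c}/\epsilon\big).$$

Since $\delta/\epsilon\le e^{-3k}$, we have $\gamma_{S_c}/\epsilon\le e^{-k}$ for large $k$ and $b$. Hence $u\epsilon\ge k-2$. As $u\le65\sqrt V$, the claim follows. □

## VII. The Price of Specific Distributions

We now compare $\kappa$ with the two answers from Section I. For weights $w\in[0,\infty)^n$, define

$$\lambda=\min\{\mathbb E\,w(M):\ w(S')\ge1\text{ for all }S'\in\mathcal G\},$$

$$\tau(S)=\min\{w(S):\ w(S')\ge1\text{ for all }S'\in\mathcal G\text{ with }S'\subseteq S\}.$$

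Unless stated otherwise, $\mathcal G=\mathcal F$.

### A. Comparison With Fixed Shares

*Proposition 1.*

a) For any $\mathcal G$, the least value of $\|r_S\|^2$ over feasible systems is $\tau(S)$. Moreover, $\mathbb E\,\tau(M)\le\kappa(\mathcal P,\mathcal G)\le\lambda$.

b) Suppose $\mathcal P$ is invariant under permutations of the users, $\Pr[N=s]>0$, and $\mathcal G=\{S\in\mathcal F:|S|\ge s\}$. Then $\kappa(\mathcal P,\mathcal G)=\mathbb E[N\,\mathbf 1[N\ge s]]/s$.

c) Join two populations by an edge when one contains the other. Then $\kappa(\mathcal P)=1$ if and only if the populations in each connected component share a user.

*Proof.* a) Given a feasible system, put $w_i=\|r_{S,i}\|^2$. For $S'\subseteq S$ in $\mathcal G$, conditions (1) and (2) give

$$\|r_{S'}\|^2=\langle r_{S'},r_S\rangle\le\|r_{S'}\|\sqrt{w(S')}.$$

So $w(S')\ge1$, and $\|r_S\|^2=w(S)\ge\tau(S)$. Equality is attained by fixed shares that are optimal inside $S$ and equal to 1 outside it. The bound $\kappa\le\lambda$ holds because fixed shares form a noise system.

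b) For $|S|\ge s$, averaging over the $s$-subsets of $S$ gives $\tau(S)\ge|S|/s$. The system $r_S=s^{-1/2}\mathbf 1_S\cdot\mathbf 1[|S|\ge s]$ attains the claimed value.

c) If $\kappa=1$, all vectors of an optimal system have norm 1. Then (2) forces $r_S=r_{S'}$ along each edge. By (1), this common nonzero vector is supported on the intersection of the component. Conversely, give all populations of a component the same unit vector, placed at a shared user. □

Part b) justifies the calibration to a lower quantile of $N$ used in [1] when participation is exchangeable. Part c) shows that it can be very wasteful otherwise.

For an example, arrange the users in $s$ rows and $t$ columns, with $2\le s\le t$. Let $M$ be a uniform row or a uniform column, each with probability $1/2$. No population contains another, so $\kappa=1$. Fixed shares must give each column weight at least 1, so the average row has weight at least $t/s$. Hence

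$$\kappa=1,\qquad\lambda=\frac{1+t/s}2=\frac12+\frac n{2s^2}.$$

By part b), the exchangeable distribution with the same law of $N$ has price $(1+t/s)/2$. For fixed $s$, both gaps are linear in $n$.

### B. Populations That Are Cheap Separately but Expensive Jointly

One might hope that erasing channels always lets a single protocol approach $\tau(S)$ on every $S$. Since $\kappa\le n$, the next theorem shows that this fails by almost the largest possible factor.

*Theorem 6.* For infinitely many $n$ there is a distribution $\mathcal P$ on $n$ users such that

$$\max_{S\in\mathcal F}\tau(S)=O(\log^3n)\qquad\text{and}\qquad\kappa(\mathcal P)=\Omega(n/\log^3n).$$

The smallest population size tends to infinity with $n$.

*Proof.* *Construction.* For $d\ge5$ set

$$q=4^d,\qquad m=2^{d-1}-1,\qquad L=2^{(d-4)m}.$$

Let $\mathcal C\subset\mathbb F_q^{2m}$ be a Reed–Solomon code of dimension $m$. Both $\mathcal C$ and $\mathcal C^\perp$ are MDS codes of dimension $m$, so any $m$ coordinates of a uniform codeword are uniform [22]. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace, and split $[2m]$ into halves $I_1,I_2$.

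There are $L$ users for each *label* $(j,a)\in[2m]\times\mathbb F_q$, and one further user $\star$. Thus $n=2mqL+1$ and $mq=O(\log^3n)$.

Draw the following independently and uniformly: $u\in\mathcal C$, $u^*\in\mathcal C^\perp$, an odd-weight vector $\omega\in\mathbb F_2^{2m}$, and a choice $c$ of one *selected* user per label. Call the label $(j,a)$ and its users *marked* if $\mathrm{Tr}(au_j^*)+\omega_j=1$. Define two populations.

- The small population $S$ consists of the selected users of the $2m$ labels $(j,u_j)$.
- The large population $S'$ consists of $\star$, all unmarked users, and the selected marked users with $j\in I_2$.

Let $M$ be $S$ or $S'$, each with probability $1/2$. Every population has at least $2m$ users.

Put $z_j=\mathrm{Tr}(u_ju_j^*)+\omega_j$, which indicates whether the $j$th user of $S$ is marked. Since $\sum_ju_ju_j^*=0$, the vector $z$ is uniform among vectors of odd weight.

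*Bound on $\tau$.* A small population contains no other population, so it has $\tau=1$. In a large population, give weight 1 to $\star$ and to its at most $mq$ marked users. Every small population inside it has a marked user, because $z\ne0$ for every $u\in\mathcal C$. Every large population contains $\star$. Hence $\tau\le mq+1$.

*Bound on $\kappa$.* Take a feasible system. Put $y=r_S/\|r_S\|^2$, so that $\|y\|\le1$, and put $V=\mathbb E\|r_{S'}\|^2$. Let $r'$ and $r''$ be the restrictions of $r_{S'}$ to the selected marked users and the selected unmarked users, respectively. The set $S'$ does not depend on the selection at unmarked labels. Therefore

$$\mathbb E\|r'\|^2\le V,\qquad\mathbb E\|r''\|^2\le V/L.$$

If $z$ vanishes on $I_1$, then $S\subseteq S'$, and (2) gives $\langle y,r'\rangle+\langle y,r''\rangle=1$. If $z$ vanishes on $I_2$, then no marked user of $S$ lies in $S'$, and (1) gives $\langle y,r'\rangle=0$.

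For $A\subseteq[2m]$ write $\chi_A=(-1)^{\sum_{j\in A}z_j}$, and define

$$\psi_1=\sum_{|A\cap I_2|<m/2}\chi_A,\qquad\psi_2=\sum_{|A\cap I_1|<m/2}\chi_A.$$

The function $\psi_1$ has the factor $\prod_{j\in I_1}(1+(-1)^{z_j})$, so it is zero unless $z$ vanishes on $I_1$. Likewise, $\psi_2$ is zero unless $z$ vanishes on $I_2$. Only $A=\emptyset$ contributes to $\mathbb E\psi_1$, so $\mathbb E\psi_1=1$. These facts give

$$1=\mathbb E\big[(\psi_1-\psi_2)\langle y,r'\rangle\big]+\mathbb E\big[\psi_1\langle y,r''\rangle\big].\tag{6}$$

Let $k_A=\min\{|A|,2m-|A|\}$. We claim that every vector-valued function $F$ of $(u^*,\omega,c)$ satisfies

$$\big|\mathbb E[\chi_A\langle y,F\rangle]\big|\le q^{-k_A/2}\sqrt{\mathbb E\|F\|^2}.\tag{7}$$

Complementing $A$ only changes the sign of $\chi_A$, so assume $|A|\le m$. Fix $c$ and $\omega$. Then $y$ depends only on $u$, and $F$ depends only on $u^*$. The restrictions $u_A,u_A^*$ are independent and uniform on $\mathbb F_q^A$. Up to a fixed sign, $\chi_A=(-1)^{\mathrm{Tr}(u_A\cdot u_A^*)}$ is an entry of a Hadamard matrix of order $q^{|A|}$, whose operator norm is $q^{|A|/2}$. Apply this norm bound to $\mathbb E[y\mid u_A]$ and $\mathbb E[F\mid u_A^*]$, and average over $c$ and $\omega$. This proves (7).

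Since $m$ is odd, each $A$ that survives in $\psi_1-\psi_2$ contains more than half of one of $I_1,I_2$ and less than half of the other. Hence $k_A>m/2$. By (7), the first term of (6) is at most

$$4^mq^{-m/4}\sqrt V=\sqrt{V/L}.$$

Since $2m\le\sqrt q$, the second term is at most

$$\sqrt{V/L}\,\sum_Aq^{-k_A/2}\le2(1+q^{-1/2})^{2m}\sqrt{V/L}\le2e\sqrt{V/L}.$$

Thus $V\ge L/(1+2e)^2\ge L/42$. It follows that $\kappa\ge L/84=\Omega(n/\log^3n)$. □

Fix $\rho\le1/10$ and take $0<\beta\le n^{-2}$. By Proposition 1a) and Theorem 2, each population of this distribution has error $O(\log^3n)$ under some protocol that is private on all of $\mathcal F$. By Theorem 3, every protocol that is private on all of $\mathcal F$ has $\mathrm{MSE}=\Omega(n/\log^3n)$. This is within a polylogarithmic factor of the $O(n)$ error of local randomized response.

## VIII. Conclusion

For one-round shuffle summation with a visible population, the cost of not knowing the participants is governed by a semidefinite program on the containments among possible populations. Under concentrated privacy, with small $\rho$ and large populations, the program gives the optimal error including its leading constant. Fixed shares attain its value for exchangeable participation. For correlated participation, the size distribution, the best fixed shares, and the separate optima of the populations can each misjudge the error by a nearly linear factor.

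*Discussion:* Three questions remain open. First, the protocol uses one channel per possible population, and there may be exponentially many; we do not know when $\kappa$ can be approached with communication polynomial in $n$. Second, Theorem 5 shows that $\kappa$ does not determine the $(\epsilon,\delta)$ error up to a constant, so that problem needs a finer parameter. Third, our lower bounds for hidden populations require large cohorts, and hiding may help when populations differ in only a few users.

## References

[1] S. Wang, X. Luo, Y. Qian, Y. Zhu, K. Chen, Q. Chen, B. Xin, and W. Yang, "Shuffle differential private data aggregation for random population," *IEEE Trans. Parallel Distrib. Syst.*, 2023, doi:10.1109/TPDS.2023.3247541.

[2] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," in *Proc. EUROCRYPT*, 2019.

[3] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *Proc. SODA*, 2019.

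[4] B. Balle, J. Bell, A. Gascón, and K. Nissim, "Private summation in the multi-message shuffle model," in *Proc. CCS*, 2020.

[5] V. Balcer, A. Cheu, M. Joseph, and J. Mao, "Connecting robust shuffle privacy and pan-privacy," in *Proc. SODA*, 2021.

[6] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," 2024, *arXiv:2410.12045*.

[7] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," 2024, *arXiv:2407.03289*.

[8] Z. Jiang, W. Wang, and R. Chen, "Dordis: Efficient federated learning with dropout-resilient differential privacy," in *Proc. EuroSys*, 2024.

[9] B. Balle, P. Kairouz, B. McMahan, O. Thakkar, and A. Thakurta, "Privacy amplification via random check-ins," in *Proc. NeurIPS*, 2020.

[10] V. Feldman, A. McMillan, and K. Talwar, "Counting on dummies: Privacy amplification with observable counts and truncated batches," 2026, *arXiv:2610.42139*.

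[11] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," in *Proc. FOCS*, 2006.

[12] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[13] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[14] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin, "Additive randomized encodings and their applications," in *Proc. CRYPTO*, 2023.

[15] J. Whitehouse, Z. S. Wu, A. Ramdas, and R. Rogers, "Brownian noise reduction: Maximizing privacy subject to accuracy constraints," in *Proc. NeurIPS*, 2022.

[16] B. W. Reichardt, "Reflections for quantum query algorithms," in *Proc. SODA*, 2011.

[17] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, 2011.

[18] M. Göös, P. Kamath, R. Robere, and D. Sokolov, "Adventures in monotone complexity and TFNP," in *Proc. ITCS*, 2019.

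[19] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[20] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[21] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[22] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977, ch. 11.
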